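# Optimal Decay Rates for Coupled Hyperbolic-Parabolic PDE-PDE Systems Beyond Strict Feedback Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the optimal decay rates of state feedback, observers and output feedback for linear parabolic and heterodirectional hyperbolic PDEs on an interval. The subsystems interact in both directions through local, Volterra, Fredholm and boundary terms, and input and measurement belong to the hyperbolic subsystem. No strict feedback or feedforward form and no full actuation are required. It is assumed that five coefficient matrices have a square integrable derivative and that at least one of two particular boundary couplings is absent. Then the optimal exponent is the largest real part of an uncontrollable or unobservable mode, and every larger exponent is attained by a boundary compensation and a finite-dimensional pole placement. The decay estimate holds for all $L_2$ initial states after a fixed transient time, and from the start for smoother, compatible initial states. Every rate is attainable for generic Fredholm kernels, even with one input. For Volterra-type couplings with at least as many inputs as parabolic PDEs, this is true for almost all values of two boundary gains. An example shows that the restriction on the boundary couplings cannot be dropped.

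## I. Introduction

The boundary control of a diffusion process through transport equations was first studied as an input delay problem [2]. Bidirectional couplings of a scalar parabolic and a scalar transport equation were treated by backstepping in [3], [4], and stability conditions for hyperbolic-parabolic loops were derived in [5]. The most general backstepping result is due to Deutscher, Gehring and Jung [1]. They allow systems of PDEs in both parts and assign an arbitrary decay rate. Their state feedback needs a *strict feedback form*, in which the hyperbolic state enters the parabolic subsystem through a single invertible boundary coupling. Their observer needs the dual *strict feedforward form*. Hence, their compensator admits only two of the 22 coupling matrices of their model. Fully coupled systems are left open in [1].

Spectral methods are an alternative, and are suggested in [1] for singular boundary couplings. Lhachemi, Prieur and Trélat [6] obtain any decay rate for a scalar wave-heat cascade under necessary and sufficient modal conditions, which they show to be generic for a family of couplings. They use a Riesz basis of eigenvectors, as does the abstract theory in [7]. Partially actuated, purely hyperbolic systems are treated in [8]. These results do not cover the model of [1]. Its couplings are not compact perturbations of a decoupled system, and its open-loop eigenvalues may have real parts tending to $+\infty$ (see Section VII).

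In this paper, both strict forms are removed. The number of parabolic PDEs is arbitrary, and diffusion coefficients or transport velocities may coincide. Under Assumption 1 below, which requires some regularity and that one of two coupling matrices vanishes, the following is shown.

- The optimal decay rates of state feedback, observers and output feedback are given exactly by pointwise rank tests of Hautus type [9] (Theorems 1–3).
- The strict forms pass the respective tests, so the rate assignment of [1] is a special case (Corollary 1). Its stability estimate is replaced by Definition 2, because it cannot hold uniformly for small times.
- Every decay rate is attainable by output feedback for almost all boundary gains in the fully actuated Volterra case (Theorem 4), and for generic Fredholm kernels in general (Theorem 5).

Shifting finitely many eigenvalues is classical [10]. So is the idea of first removing the neutral part of the dynamics (see [11] and also [6]). The main new ingredient is a high-frequency estimate, which shows that one boundary compensation leaves only finitely many modes in every right half-plane, whatever the size of the remaining couplings.

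Section II states the problem. Sections III–V contain the state feedback, observer and compensator designs. Section VI identifies couplings that admit any rate, and Section VII gives examples.

*Notation.* Dots and primes denote derivatives in $t$ and $z$. The $L_2$-norm and the maximum norm on $(0,1)$ are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $W^{k,2}$ are the Sobolev spaces. Spaces are complexified when $s\in\mathbb C$ appears. Constants $C$ may change from line to line and do not depend on $s$.

## II. Problem formulation

Consider the *hyperbolic-parabolic PDE-PDE system* of [1],

$$
\begin{aligned}
\dot w&=\Theta(z)w''+\Phi(z)w'+F(z)w+\mathcal H_1[x](z)\\
w'(0)&=Q_0w(0)+\mathcal H_2[x],\qquad w(1)=\mathcal H_3[x]\\
\dot x&=\Lambda(z)x'+A(z)x+\mathcal G_1[w](z)\\
x_+(0)&=Q_+x_-(0)+\mathcal G_2[w]\\
x_-(1)&=Q_-x_+(1)+u+\mathcal G_3[w]\\
y&=x_-(0),
\end{aligned}\tag{1}
$$

on $z\in[0,1]$. Here $w\in\mathbb R^{n_w}$, $x=\operatorname{col}(x_-,x_+)\in\mathbb R^n$, $n=n_-+n_+$ and $u,y\in\mathbb R^{n_-}$, with $n_w,n_-\ge1$ and $n_+\ge0$.

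The matrices $\Theta,\Phi,F$ are bounded and measurable, and $\Theta$ is symmetric and uniformly positive definite. The matrix $\Lambda=\operatorname{diag}(\lambda_i)$ is $C^1$ on $[0,1]$. Its first $n_-$ diagonal entries are positive and the others are negative. Set $\tau=\max_{i,z}1/|\lambda_i(z)|$. The couplings are

$$
\begin{aligned}
\mathcal H_1[x]&=H_1^1(z)x_-(0)+H_1^2(z)x_+(1)+H_1^3(z)x(z)+\textstyle\int_0^zH_1^4(z,\zeta)x(\zeta)d\zeta+\int_0^1H_1^5(z,\zeta)x(\zeta)d\zeta\\
\mathcal G_1[w]&=G_1^1(z)w(0)+G_1^2(z)w'(1)+G_1^3(z)w(z)+\textstyle\int_0^zG_1^4(z,\zeta)w(\zeta)d\zeta+\int_0^1G_1^5(z,\zeta)w(\zeta)d\zeta\\
\mathcal H_i[x]&=H_i^1x_-(0)+H_i^2x_+(1)+\textstyle\int_0^1H_i^3(\zeta)x(\zeta)d\zeta,\qquad i=2,3\\
\mathcal G_i[w]&=G_i^1w(0)+G_i^2w'(1)+\textstyle\int_0^1G_i^3(\zeta)w(\zeta)d\zeta,\qquad i=2,3,
\end{aligned}
$$

with real, square integrable entries.

**Assumption 1.** (i) The entries of $A$, $G_1^1$, $G_1^2$, $H_2^3$ and $H_3^3$ are in $W^{1,2}(0,1)$. (ii) $G_2^2=0$ or $H_3^2=0$.

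Item (i) is not among the hypotheses of [1], although the proofs there differentiate the transformed versions of these four couplings. Item (ii) holds in both strict forms. It excludes the loop $w(1)\to w'(1)\to x_+(0)\to x_+(1)\to w(1)$, which has unbounded gain and bypasses the actuator. Assumption 1 is in force throughout, except in the last example.

Let $\xi=\operatorname{col}(w,x)$, $X=(L_2)^{n_w+n}$ and $Y=(W^{2,2})^{n_w}\times(W^{1,2})^n$. Denote the right-hand side of the PDEs by $\mathcal L\xi$ and put

$$
\mathcal B\xi=\begin{bmatrix}w'(0)-Q_0w(0)-\mathcal H_2[x]\\ w(1)-\mathcal H_3[x]\\ x_+(0)-Q_+x_-(0)-\mathcal G_2[w]\end{bmatrix},\qquad
\mathcal U\xi=x_-(1)-Q_-x_+(1)-\mathcal G_3[w].
$$

A *solution* with initial condition (IC) $\xi_0\in X$ is a $Y$-valued distribution in $t$, supported in $[0,\infty)$, with $\dot\xi=\mathcal L\xi+\xi_0\delta_0$, $\mathcal B\xi=0$ and $\mathcal U\xi=u$. Here $\delta_0$ is the Dirac measure. This includes classical solutions.

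The operator

$$
\mathcal P(s)\xi=(s\xi-\mathcal L\xi,\ \mathcal B\xi),\qquad \mathcal P(s):Y\to X\times\mathbb C^{2n_w+n_+},
$$

is Fredholm of index $n_-$. Indeed, $\xi\mapsto(\Theta w'',\Lambda x')$ is onto $X$ with a kernel of dimension $2n_w+n$, and all other terms are compact on $Y$.

**Definition 1 (Uncontrollable and unobservable modes).** Let $\Sigma_c$ be the set of $s\in\mathbb C$ for which $\mathcal P(s)$ is not onto. Let $\Sigma_o$ be the set of $s$ for which some $\xi\ne0$ satisfies $\mathcal P(s)\xi=0$, $\mathcal U\xi=0$ and $x_-(0)=0$. Put $\alpha_c=\sup\operatorname{Re}\Sigma_c$ and $\alpha_o=\sup\operatorname{Re}\Sigma_o$, where $\sup\emptyset=-\infty$.

The designs lead to *closed systems* $\dot\xi=\tilde{\mathcal L}\xi$, $\tilde{\mathcal B}\xi=0$, possibly of larger dimension. Therein, $\tilde{\mathcal L}$ has the form of $\mathcal L$ up to an extra term $V(z)x_-(0)$ with $V\in L_2$. The boundary conditions (BCs) express $w'(0),w(1),x_-(1),x_+(0)$ linearly by $w(0),w'(1),x_-(0),x_+(1)$ and integrals of $\xi$ with $L_2$ weights. The *pencil* $T(s)\xi=(s\xi-\tilde{\mathcal L}\xi,\tilde{\mathcal B}\xi)$ of a closed system has index zero.

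**Definition 2 ($\alpha$-stability).** A closed system is *$\alpha$-stable* if every $\xi_0\in X$ has a unique solution and there is an $M\ge1$, independent of $\xi_0$, with the following properties.

(a) $\|\xi(t)\|_Y\le Me^{\alpha t}\|\xi_0\|$ for $t\ge T_0=200\tau$.

(b) If $\xi_0\in Y$ satisfies the BCs, then $\xi\in C([0,\infty);X)$ and $\|\xi(t)\|\le Me^{\alpha t}\|\xi_0\|_Y$ for $t\ge0$.

(c) If $w'(1)$ does not occur in the closed system and $H_1^3,G_1^3$ are bounded, then $\|\xi(t)\|_*\le Me^{\alpha t}\|\xi_0\|_*$ for $t\ge0$, where $\|\xi\|_*^2=\int_0^1((1-z)|w|^2+|x|^2)dz$.

The value of $T_0$ is not optimized. An unweighted $L_2$-estimate for all $t\ge0$ is impossible even in strict feedback form (see Section VII).

## III. State feedback design

### A. High-Frequency Estimate

Let $\mathcal L_o,\mathcal B_o,\mathcal P_o$ result from $\mathcal L,\mathcal B,\mathcal P$ by setting $H_1^1,H_2^1,H_3^1,Q_+$ to zero. This removes all terms that are known from the measurement. Introduce the operators of index zero

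$$
T_c(s)\xi=(\mathcal P(s)\xi,x_-(1)),\quad T_o(s)\xi=(\mathcal P_o(s)\xi,\mathcal U\xi),\quad T_z(s)\xi=(\mathcal P(s)\xi,x_-(0)).
$$

Their values are written $(f,g,b)$, with the parabolic source $f$, the hyperbolic source $g$ and the boundary data $b$. With $r=|s|^{1/2}$, define

$$
\Delta=r^{-3/2}\|f\|+\|g\|+|b|,\qquad [\xi]_s=r^{1/2}\|w\|+\|w\|_\infty+r^{-1}\big(|w'(1)|+\|x\|_\infty\big).
$$

Finally, let $\varepsilon=1/(40\tau)$, $E=e^{\tau\max(0,-\operatorname{Re}s)}$ and

$$
\Omega_R=\{s:\ |s|\ge R,\ \operatorname{Re}s\ge-\varepsilon\log|s|\}.
$$

On $\Omega_R$ with $R\ge 1$ one has $E\le r^{1/20}$. Every right half-plane is contained in $\Omega_R$ up to a bounded set.

**Lemma 1 (High-frequency estimate).** *There is an $R$ such that $T_c(s)$ and $T_o(s)$ are invertible on $\Omega_R$, and $T_z(s)$ is invertible on $\Omega_R\cap i\mathbb R$. In all three cases,*

$$
[\xi]_s\le CE^5\Delta.\tag{2}
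$$

*The constants $R$ and $C$ are uniform for couplings that are bounded in the norms stated in Section II.*

*Proof.* Since the index is zero, it suffices to prove (2). Put

$$
\beta=|w(1)|,\quad \eta=\operatorname{col}(w(0),w'(1)),\quad S=\beta+r^{-1}\|x\|_\infty,\quad \mu=r^{-1/2}S+\Delta .
$$

The parabolic equations have the form (A1) of the appendix with $\|\tilde f\|\le\|f\|+C\|x\|_\infty$ and $|a|\le\Delta+C\|x\|_\infty$. Hence (A2) gives

$$
[\xi]_s\le C(S+\Delta),\qquad \|w\|+r^{-3/2}\|\tilde f\|+r^{-2}(\|x\|_\infty+|\eta|)\le C\mu .\tag{3}
$$

It remains to bound $S$.

The hyperbolic equations read

$$
sx=\Lambda x'+Ax+G\eta+\tilde g,\qquad G=[G_1^1\ \ G_1^2],\qquad \|\tilde g\|_{L_1}\le C\mu .
$$

Multiplying by $H_i^3/s$ and integrating by parts yields

$$
\big|\textstyle\int_0^1H_i^3x\,dz\big|\le C\mu,\qquad i=2,3.\tag{4}
$$

Next, $x_-$ and $x_+$ are separated by the usual asymptotic diagonalization (cf. [12]). Write $-\Lambda^{-1}A=A_d+A_{od}$, where $A_d$ is the block diagonal part with respect to $(x_-,x_+)$. The velocities of the two blocks have opposite signs, so $\Lambda^{-1}J-J\Lambda^{-1}=A_{od}$ has a solution $J\in W^{1,2}$. For $v=x+s^{-1}(Jx-G\eta)$, differentiation and (3) give

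$$
\|v-x\|_\infty\le C\mu,\qquad \|v'-(s\Lambda^{-1}+A_d)v\|_{L_1}\le C\mu .
$$

Gronwall's inequality, applied to each block from its inflow boundary, shows

$$
\|x_-\|_\infty\le CE(|x_-(1)|+\mu),\qquad \|x_+\|_\infty\le CE(|x_+(0)|+\mu).\tag{5}
$$

For imaginary $s$, one may also integrate $x_-$ from $z=0$, so that $\|x_-\|_\infty\le C(|x_-(0)|+\mu)$.

Consequently, $\|x_-\|_\infty\le CE\mu$ for $T_c$ and $T_z$, whereas $x_-(0)$ does not occur in $T_o$. In all cases, the terms with $x_-(0)$ in the BCs are thus bounded by $CE\mu$. With (4), this gives $|a|\le C(E\mu+\|x_+\|_\infty)$, and (A3) implies

$$
|w(0)|\le C(\mu+r^{-1}\|x_+\|_\infty).
$$

Insert this into the BC for $x_+(0)$ and use (5). The term $CEr^{-1}\|x_+\|_\infty$ can be absorbed for large $R$. Together with the BC for $w(1)$ and (4), one obtains

$$
\|x_+\|_\infty\le CE^2(\mu+|G_2^2w'(1)|),\qquad \beta\le C(E\mu+|H_3^2x_+(1)|).
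$$

By Assumption 1(ii), these inequalities imply $\beta\le CE^2\mu$. Then (A3) gives $|w'(1)|\le CrE^2\mu$, and therefore $\|x_+\|_\infty+|w(0)|\le CrE^4\mu$. For $T_o$, the BC for $x_-(1)$ and (5) now yield $\|x_-\|_\infty\le CrE^5\mu$. Altogether,

$$
S\le CE^5\mu\le Cr^{-1/4}S+CE^5\Delta .
$$

For large $R$ this gives $S\le CE^5\Delta$, and (2) follows from (3). ∎

The *analytic Fredholm theorem* [13, Ch. XI] states that an entire family of Fredholm operators that is invertible at one point is invertible outside a discrete set. Hence, $T_c$ and $T_o$ have finitely many singular points in each right half-plane. These points include $\Sigma_c$ and $\Sigma_o$, respectively. In particular, $\alpha_c$ and $\alpha_o$ are either attained or equal to $-\infty$.

The next lemma returns to the time domain. The use of a logarithmic contour follows [14].

**Lemma 2 (Stability criterion).** *Let the pencil of a closed system be invertible for $\operatorname{Re}s\ge\alpha$ and satisfy*

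$$
[\xi]_s\le CrE^{10}\Delta\tag{6}
$$

*on some $\Omega_R$. Then the system is $\alpha$-stable.*

*Proof.* By (6), $T(s)$ is also invertible on $\Omega_R$. Solving the differential equations for $w''$ and $x'$ gives $\|T(s)^{-1}\|\le C(1+|s|)^3$, as an operator into $Y$, on $\Omega_R\cup\{\operatorname{Re}s\ge\alpha\}$. Thus $T^{-1}$ is the Laplace transform of a distribution supported in $[0,\infty)$, which is a two-sided convolution inverse of $T(d/dt)$. This proves existence and uniqueness, and the solution has the transform $T(s)^{-1}(\xi_0,0)$.

Choose $\omega_0\ge R$ with $\alpha+\varepsilon\log\omega_0\ge0$, and consider the contour

$$
\Gamma:\quad s=\alpha-\varepsilon\log\max(1,|\omega|/\omega_0)+i\omega,\qquad\omega\in\mathbb R .
$$

The region between $\Gamma$ and $\operatorname{Re}s=\alpha$ lies in $\Omega_R$. For $t>0$, the absolutely convergent inversion integral of $(s-\alpha+1)^{-5}T(s)^{-1}(\xi_0,0)$ can therefore be moved to $\Gamma$. On $\Gamma$ one has $|e^{st}|=e^{\alpha t}\max(1,|\omega|/\omega_0)^{-\varepsilon t}$. For $\varepsilon t>4$, the operator $(d/dt-\alpha+1)^5$ may thus be applied under the integral, which yields

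$$
\xi(t)=\frac1{2\pi i}\int_\Gamma e^{st}\,T(s)^{-1}(\xi_0,0)\,ds .
$$

Since $\varepsilon T_0=5$, property (a) follows. Properties (b) and (c) are verified in the appendix. ∎

### B. Controller Decoupling Transformation

Fix $\alpha\in\mathbb R$. The *boundary compensation*

$$
u=-Q_-x_+(1)-\mathcal G_3[w]+\tilde u
$$

results in $x_-(1)=\tilde u$. Let $\mathcal A_c$ be the restriction of $\mathcal L$ to $\{\xi\in Y:\mathcal B\xi=0,\ x_-(1)=0\}$. By Lemma 1, it has compact resolvent and finitely many eigenvalues in $\operatorname{Re}s\ge\alpha$.

The coordinates of the corresponding Riesz projection in a real basis define a surjective integral operator

$$
\mathcal N\xi=\textstyle\int_0^1N(z)\xi(z)dz\in\mathbb R^{n_c},\qquad N\in L_2 .
$$

It satisfies $\mathcal N\mathcal A_c=A_c\mathcal N$ with a matrix $A_c$ whose eigenvalues lie in $\operatorname{Re}s\ge\alpha$. The map $\mathcal N\mathcal L-A_c\mathcal N$ vanishes whenever $\mathcal B\xi$ and $x_-(1)$ do. Hence, there are matrices $B_c,B_0$ with

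$$
\mathcal N\mathcal L\xi=A_c\mathcal N\xi+B_cx_-(1)+B_0\mathcal B\xi,\qquad\xi\in Y.\tag{7}
$$

Thus $\mathcal N$ decouples an ODE with the input $\tilde u$ from the plant. This suggests the *state feedback*

$$
u=-Q_-x_+(1)-\mathcal G_3[w]+K\mathcal N\xi.\tag{8}
$$

**Theorem 1 (State feedback controller).** *Let Assumption 1 hold.*

1. *If $\alpha>\alpha_c$, then $(A_c,B_c)$ is controllable. For every $K$ that places the eigenvalues of $A_c+B_cK$ in $\operatorname{Re}s<\alpha$, the closed loop (1), (8) is $\alpha$-stable.*
2. *If $\alpha_c>-\infty$, then there is an IC for which no input achieves $\|\xi(t)\|=o(e^{\alpha_ct})$.*

*Proof.* Let $\operatorname{Re}s\ge\alpha>\alpha_c$. For any $h\in X$, the equation $\mathcal P(s)\xi=(h,0)$ has a solution, and (7) gives

$$
(sI-A_c)\mathcal N\xi-B_cx_-(1)=\mathcal Nh .
$$

As $\mathcal N$ is onto, $[sI-A_c\ \ B_c]$ has full row rank at all eigenvalues of $A_c$. Hence the pair is controllable.

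The closed-loop pencil is $T(s)\xi=(\mathcal P(s)\xi,\,x_-(1)-K\mathcal N\xi)$. If $T(s)\xi=(f,g,b)$, then (7) implies

$$
|(sI-A_c-B_cK)\mathcal N\xi|\le C(\|f\|+\|g\|+|b|).\tag{9}
$$

For zero data and $\operatorname{Re}s\ge\alpha$, this gives $\mathcal N\xi=0$ and therefore $\mathcal A_c\xi=s\xi$. Such a $\xi$ lies in the range of the Riesz projection, on which $\mathcal N$ is injective. So $\xi=0$, and $T(s)$ is invertible.

For large $|s|$, (9) gives $|\mathcal N\xi|\le C\Delta$. Treating $K\mathcal N\xi$ as a boundary datum of $T_c$ shows that $T$ satisfies (2). Now Lemma 2 proves the first claim.

For the second, take $s_0\in\Sigma_c$ with $\operatorname{Re}s_0=\alpha_c$, and a nonzero functional $(\ell,\ell_b)$ that annihilates the range of $\mathcal P(s_0)$. Since $\mathcal B$ is onto by Lemma 1, $\ell\ne0$. Every solution of (1) satisfies $\ell(\xi(t))=e^{s_0t}\ell(\xi_0)$, whatever the input. It suffices to choose a real $\xi_0$ with $\ell(\xi_0)\neq0$. ∎

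*Remark 1.* Conversely, if $(A_c,B_c)$ is controllable, then the proof makes $T(s)$ invertible on $\operatorname{Re}s\ge\alpha$, so that $\mathcal P(s)$ is onto there. Hence, $\alpha>\alpha_c$ is equivalent to the Kalman rank condition for $(A_c,B_c)$. The design needs finitely many generalized eigenfunctions and no kernel equations. ◁

## IV. Observer design

Consider the *observer*

$$
\begin{aligned}
\dot{\hat\xi}&=\mathcal L_o\hat\xi+\operatorname{col}(H_1^1,0)\,y+V(z)L\,(y-\hat x_-(0))\\
\mathcal B_o\hat\xi&=\operatorname{col}(H_2^1,H_3^1,Q_+)\,y,\qquad \mathcal U\hat\xi=u .
\end{aligned}\tag{10}
$$

The error $e=\xi-\hat\xi=\operatorname{col}(e_w,e_-,e_+)$ obeys the closed system

$$
\dot e=\mathcal L_oe-V(z)Le_-(0),\qquad \mathcal B_oe=0,\qquad\mathcal Ue=0.\tag{11}
$$

Let $\mathcal A_o$ be the restriction of $\mathcal L_o$ to $\{e\in Y:\mathcal B_oe=0,\ \mathcal Ue=0\}$. By Lemma 1, its spectral subspace for $\operatorname{Re}s\ge\alpha$ is finite-dimensional. Take a real basis of it as the columns of $V$, so that $\mathcal A_oV=VA_o$ for a matrix $A_o$. Let $C_oc$ be the value $x_-(0)$ of the state $Vc$.

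**Theorem 2 (Observer).** *Let Assumption 1 hold.*

1. *If $\alpha>\alpha_o$, then $(C_o,A_o)$ is observable. For every $L$ that places the eigenvalues of $A_o-LC_o$ in $\operatorname{Re}s<\alpha$, the error dynamics (11) is $\alpha$-stable.*
2. *If $\alpha_o>-\infty$, then no estimate formed from $u$ and $y$ has the error $o(e^{\alpha_ot})$ for all solutions of (1).*

*Proof.* If $A_oc=sc$, $C_oc=0$ and $c\ne0$, then $\xi=Vc$ shows that $s\in\Sigma_o$. This is impossible, since $\operatorname{Re}s\ge\alpha>\alpha_o$. Hence the pair is observable.

Let $e$ be in the kernel of the pencil of (11), with $\operatorname{Re}s\ge\alpha$. Then $(s-\mathcal A_o)e$ lies in the range of $V$. As $s-\mathcal A_o$ is injective on the complementary spectral subspace, $e=Vc$ for some $c$. This gives $(sI-A_o+LC_o)c=0$, so $e=0$.

For large $s\in\Omega_R$ and data $(f,g,b)$, let $\tilde e=T_o(s)^{-1}(f,g,b)$. Substitution shows that the solution for (11) is

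$$
e=\tilde e-V(sI-A_o+LC_o)^{-1}L\,\tilde e_-(0).
$$

Since $|\tilde e_-(0)|\le r[\tilde e]_s$ and the inverse is $O(r^{-2})$, the estimate (2) carries over to $e$. Lemma 2 proves the first claim.

For the second, take $s_0\in\Sigma_o$ with $\operatorname{Re}s_0=\alpha_o$ and a corresponding $\xi_*$, chosen real if $s_0$ is real. Then $\operatorname{Re}(e^{s_0t}\xi_*)$ solves (1) with $u=y=0$ and is not $o(e^{\alpha_ot})$. It cannot be distinguished from the zero solution, so the error is not $o(e^{\alpha_ot})$ for at least one of the two. ∎

## V. Observer-based compensator

The *compensator* consists of (10) and the feedback (8) evaluated at $\hat\xi$. The last BC of the observer then becomes $\hat x_-(1)=K\mathcal N\hat\xi$, so there is no algebraic loop.

**Theorem 3 (Observer-based compensator).** *Let Assumption 1 hold and put $\alpha_*=\max(\alpha_c,\alpha_o)$. For every $\alpha>\alpha_*$, the gains of Theorems 1 and 2 make the closed loop with the state $(\xi,e)$ $\alpha$-stable. If $\alpha_*>-\infty$, then no controller that uses only $y$, even a nonlinear or time-varying one, achieves $\|\xi(t)\|=o(e^{\alpha_*t})$ for all plant ICs.*

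*Proof.* The closed loop consists of (11) and

$$
\dot\xi=\mathcal L\xi,\quad\mathcal B\xi=0,\quad x_-(1)-K\mathcal N\xi=Q_-e_+(1)+\mathcal G_3[e_w]-K\mathcal Ne .\tag{12}
$$

Its pencil is block triangular, with the pencils of Theorems 1 and 2 on the diagonal. Hence, it is invertible for $\operatorname{Re}s\ge\alpha$.

On $\Omega_R$, the right-hand side of the last BC in (12) is bounded by $Cr[e]_s\le CrE^5\Delta$. Applying (2) for the state feedback loop gives $[\xi]_s\le CrE^{10}\Delta$. This is (6), so Lemma 2 applies.

The obstruction at $\alpha_c$ is Theorem 1. For the one at $\alpha_o$, add $\operatorname{Re}(e^{s_0t}\xi_*)$ from the proof of Theorem 2 to the plant state of a closed-loop solution. This changes neither $y$ nor $u$, so it gives another closed-loop solution. The two plant states cannot both be $o(e^{\alpha_ot})$. ∎

## VI. Couplings that admit any decay rate

### A. Strict Forms and Volterra-Type Couplings

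**Corollary 1 (Strict forms).** *Let Assumption 1 hold.*

1. *If $\mathcal H_1=0$, $\mathcal H_2=0$ and $\mathcal H_3[x]=H_3^1x_-(0)$ with $\operatorname{rk}H_3^1=n_w$, then $\alpha_c=-\infty$.*
2. *If $\mathcal G_1=0$, $\mathcal G_2=0$ and $\mathcal G_3[w]=G_3^2w'(1)$ with $\operatorname{rk}G_3^2=n_w$, then $\alpha_o=-\infty$.*

*Proof.* In the first case, $\mathcal P(s)\xi=(f,g,b)$ is solved successively. Integrate $w$ from $z=0$, choose $x_-(0)$ to meet the BC for $w(1)$, compute $x_+(0)$, and integrate $x$.

In the second case, an unobservable mode has $x(0)=0$ and thus $x=0$. Then $w(1)=w'(1)=0$, and so $w=0$. ∎

Call the couplings *of Volterra type* if $H_1^2,H_1^5,H_2^2,H_2^3$ and $G_1^2,G_1^5,G_2^2,G_2^3$ vanish. This permits arbitrary local and Volterra couplings in both directions, all couplings through $x_-(0)$ and $w(0)$, and arbitrary $\mathcal H_3,\mathcal G_3$.

In this case, the differential equations in $\mathcal P(s)$ and the BCs at $z=0$ form a Volterra integral equation for $(w,w',x)$. For any data and any $w(0),x_-(0)$ it has a unique solution, which is entire in $s$. For zero data, the remaining boundary terms are

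$$
\begin{bmatrix}w(1)-\mathcal H_3[x]\\ \mathcal U\xi\end{bmatrix}=
\begin{bmatrix}M_{11}(s)&M_{12}(s)-H_3^1\\ M_{21}(s)-G_3^1&M_{22}(s)\end{bmatrix}
\begin{bmatrix}w(0)\\x_-(0)\end{bmatrix},
$$

with entire matrices $M_{ij}$ that do not depend on $H_3^1$ and $G_3^1$. Therefore,

$$
\Sigma_c=\big\{s:\operatorname{rk}[M_{11}\ \ M_{12}-H_3^1]<n_w\big\},\qquad
\Sigma_o=\big\{s:\operatorname{rk}\operatorname{col}(M_{11},M_{21}-G_3^1)<n_w\big\}.\tag{13}
$$

**Theorem 4 (Volterra-type couplings).** *Let Assumption 1 hold, let the couplings be of Volterra type, and let $n_w\le n_-$. Fix all data except $H_3^1$ and $G_3^1$. Then $\alpha_*=-\infty$ for Lebesgue almost every pair $(H_3^1,G_3^1)$. The same is true for all but countably many points of every line $(H+\kappa H_*,G+\kappa G_*)$, $\kappa\in\mathbb R$, with $\operatorname{rk}H_*=\operatorname{rk}G_*=n_w$.*

*Proof.* The matrix $M_{11}(s)$ is singular exactly if $T_z(s)$ is. By Lemma 1, the entire function $\det M_{11}$ is not identically zero. Its zeros form a countable set, which is independent of $(H_3^1,G_3^1)$ and contains $\Sigma_c\cup\Sigma_o$.

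At each zero $s$, both tests in (13) are passed if $M_{12}(s)-H_3^1$ and $M_{21}(s)-G_3^1$ have rank $n_w$. This fails only on the zero set of a nonzero polynomial in the gains, and only at finitely many points of each of the stated lines. The union over all zeros is a null set and a countable set, respectively. ∎

### B. General Couplings

Underactuated systems and Fredholm couplings require a perturbation argument. It is related to the finite-dimensional technique of gaining controllability by closing additional loops [15].

**Lemma 3 (Rank-one perturbations).** *Let $T(s):Y_1\to Z_1$ be an entire family of Fredholm operators of positive index that is onto for some $s_1$. Let $\mathscr H\subset Z_1$ and $\mathscr K\subset Y_1^*$ be continuously embedded real Banach spaces. Assume for all $s$ that*

*(i) $\operatorname{ran}T(s)$ and $\mathscr H$ span $Z_1$, and*

*(ii) $\mathscr K$ separates the points of $\ker T(s)$.*

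*Then, for every compact subset of $\mathbb C$, an arbitrarily small finite sum of operators $hk$, with $h\in\mathscr H$ and $k\in\mathscr K$, can be added to $T$ so that it becomes onto on this set.*

*Proof.* Let $d(s)=\operatorname{codim}\operatorname{ran}T(s)$. Restricting $T$ to a complement of $\ker T(s_1)$ and using the analytic Fredholm theorem shows that $\{d>0\}$ is discrete.

The positive index implies $\ker T(s)\ne\{0\}$. By (i), (ii) and Baire's theorem, there are $h\in\mathscr H$ and $k\in\mathscr K$ such that $h\notin\operatorname{ran}T(s)$ and $k|_{\ker T(s)}\ne0$ whenever $d(s)>0$, and also $k|_{\ker T(s_1)}\ne0$. Put $T_\kappa=T+\kappa hk$ with $\kappa\ne0$.

If $d(s)>0$, then applying $T_\kappa(s)$ to $\ker T(s)$ shows that its range is $\operatorname{ran}T(s)+\mathbb Ch$. Thus the codimension drops by one.

The restriction of $T_\kappa$ to $\ker k$ does not depend on $\kappa$. It is onto at $s_1$, and hence outside a discrete set. At a point of this set with $d(s)=0$, choose a right inverse $T^+$ of $T(s)$. Then $T_\kappa(s)T^+=I+\kappa hkT^+$ is invertible for all but at most one $\kappa$.

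Consequently, for all but countably many $\kappa$, the new codimension equals $\max(d(s)-1,0)$ for every $s$. Conditions (i) and (ii) are unchanged by the perturbation. As $d$ is bounded on the compact set, finitely many repetitions prove the claim. ∎

**Theorem 5 (Generic couplings).** *Let Assumption 1 hold, with arbitrary $n_w,n_-\ge1$, and fix all data except the Fredholm kernels. For every $\alpha\in\mathbb R$, the pairs $(H_1^5,G_1^5)$ with $\alpha_*<\alpha$ form an open and dense subset of $L_2\times L_2$. In particular, $\alpha_*=-\infty$ on a dense $G_\delta$-set.*

*Proof.* Let $\mathcal O(s)$ be the restriction of $(\mathcal P(s),\mathcal U)$ to $x_-(0)=0$. It has index $-n_-$, and it is injective exactly for $s\notin\Sigma_o$.

By the uniformity in Lemma 1, only a fixed compact part of $\operatorname{Re}s\ge\alpha$ can meet $\Sigma_c\cup\Sigma_o$ for kernels in a bounded set. Surjectivity and injectivity of Fredholm operators persist under small perturbations. Hence, the conditions $\alpha_c<\alpha$ and $\alpha_o<\alpha$ are open. It remains to show that each is dense.

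*Preparation.* The operator

$$
\mathcal W(s)w=(sw-\Theta w''-\Phi w'-Fw,\ w'(0)-Q_0w(0),\ w(1))
$$

is invertible for all but countably many $s$, by (A2) and the analytic Fredholm theorem. Add $\kappa$ times the kernel of an injective integral operator to $G_1^5$, and $\kappa$ times the kernel of one with dense range to $H_1^5$. Consider the conditions

- (I) $\mathcal G_1$ is injective on $\ker\mathcal W(s)$;
- (II) $\operatorname{ran}\mathcal W(s)$ and the vectors $(\mathcal H_1[x],\mathcal H_2[x],\mathcal H_3[x])$, $x\in W_0^{1,2}$, span the target space of $\mathcal W(s)$.

At a singular $s$, these are finite-dimensional rank conditions for matrices that are affine in $\kappa$. The coefficients of $\kappa$ have full rank. For (II), this holds because the boundary values can be prescribed freely, so that the sources alone span the cokernel of $\mathcal W(s)$. Hence each singular $s$ excludes finitely many $\kappa$, and an arbitrarily small $\kappa$ ensures (I) and (II) for all $s$.

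*Controllability.* Apply Lemma 3 to $\mathcal P$. Let $\mathscr H$ be the parabolic sources in $L_2$ and $\mathscr K$ the functionals $\int k^\top x$ with $k\in L_2$. The perturbations are then changes of $H_1^5$. A kernel element with $x=0$ vanishes by (I), which gives (ii).

For (i), prescribe the hyperbolic source and the boundary data. Solve the hyperbolic equation and its BC with $w=0$. Then meet the two parabolic BCs by uniformly bounded functions $w_j$ that are supported in shrinking boundary layers and satisfy $w_j(0)=w_j'(1)=0$. Since $\mathcal G_1[w_j]\to0$ and $\mathcal G_2[w_j]\to0$, the span in (i) is dense. It is also closed, as it contains a closed subspace of finite codimension.

*Observability.* Apply Lemma 3 to the Banach space adjoint $\mathcal O(s)^*$. Let $\mathscr H$ be the functionals $\int k^\top w$ and $\mathscr K$ the hyperbolic sources. The perturbations are then changes of $G_1^5$.

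Condition (i) means that no nonzero element of $\ker\mathcal O(s)$ has $w=0$. This holds, because $w=0$ and $x_-(0)=0$ imply $x(0)=0$ and thus $x=0$.

Condition (ii) means that $\operatorname{ran}\mathcal O(s)$ and the hyperbolic sources span a dense subspace. By (II), any data of the parabolic equation and its BCs can be met with $x\in W_0^{1,2}$. The two hyperbolic BCs are then met by adding bounded boundary layer functions $x_j$ that vanish at the outflow boundaries. As $\mathcal H_i[x_j]\to0$, (ii) follows.

Finally, Baire's theorem for $\alpha=-1,-2,\dots$ gives the last claim. ∎

## VII. Examples

**Underactuated system.** Consider $n_w$ diffusion equations with one input and one output,

$$
\begin{aligned}
\dot w_j&=w_j''+c_jw_j+h_jx,& w_j'(0)&=0,\quad w_j(1)=\kappa_jx(0),\\
\dot x&=x',& x(1)&=u+\textstyle\sum_j\gamma_jw_j(0),\quad y=x(0).
\end{aligned}
$$

For nonzero $h_j$ and $\gamma_j$, it has neither strict form. Here $M_{21}=0$ and $M_{11}=\operatorname{diag}(\cosh\sqrt{s-c_j})$, with zeros $s_{jk}=c_j-\nu_k^2$, where $\nu_k=(k+\frac12)\pi$ and $k\ge0$. Variation of constants gives the $j$-th entry of $M_{12}(s_{jk})$ as

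$$
\kappa_{jk}=h_j\,\frac{(-1)^ks_{jk}-\nu_ke^{s_{jk}}}{\nu_k(s_{jk}^2+\nu_k^2)} .
$$

The differences $\nu_k^2-\nu_l^2$ fill $2\pi^2\mathbb Z$. By (13) and Theorem 3, output feedback achieves every decay rate if and only if

$$
c_i-c_j\notin2\pi^2\mathbb Z\ \ (i\ne j),\qquad\gamma_j\ne0,\qquad\kappa_j\ne\kappa_{jk}\quad\text{for all }j,k .
$$

For $n_w=1$, $c_1=\pi^2/4$ and $\kappa_1=-4h_1/\pi^2$, one finds $\alpha_c=0$. This plant cannot be stabilized by any input, although it is fully actuated for $h_1\neq0$. Hence, the exceptional gains in Theorem 4 do occur.

**Initial transient.** The system

$$
\dot w=w'',\quad w'(0)=0,\quad w(1)=x(0),\qquad \dot x=x',\quad x(1)=u
$$

is in strict feedback form. Take $w_0=0$, and let $x_0$ equal $\epsilon^{-1/2}$ on $(\frac12-\epsilon,\frac12)$ and zero elsewhere, so that $\|\xi_0\|=1$. For $t<1$ and any input, $a_k=\int_0^1w\cos(\nu_kz)dz$ satisfies $\dot a_k=-\nu_k^2a_k+(-1)^k\nu_kx_0(t)$.

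Thus $|a_k(\frac12)|\ge\epsilon^{1/2}\nu_k/2$ whenever $\nu_k^2\epsilon\le1$. Parseval's equality gives $\|w(\cdot,\frac12)\|^2\ge c\,\epsilon^{-1/2}$ for small $\epsilon$, with some $c>0$.

This is the known unboundedness of Dirichlet control in $L_2$ (cf. [16]). It shows that the constant in the $L_2$-estimate of [1, Theorem 1] cannot be independent of the IC for all $t\ge0$. Definition 2 accounts for this.

**Failure without Assumption 1(ii).** Consider

$$
\begin{aligned}
\dot w&=w'',& w'(0)&=x_-(0),& w(1)&=x_+(1),\\
\dot x_\pm&=\mp x_\pm',& x_+(0)&=w'(1),& x_-(1)&=u .
\end{aligned}
$$

The operator $\mathcal P(s)$ is onto for every $s$: set $w'(1)=0$ and integrate $x_+$, $w$ and $x_-$ in this order. Hence $\alpha_c=-\infty$.

Take the IC $w_0=0$, $x_{-,0}=0$, $x_{+,0}=1$. Suppose that some input gives a solution that is exponentially bounded in $Y$ for large $t$. Its Laplace transform is then polynomially bounded in a right half-plane. Eliminating $w$ and $x_+$ yields

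$$
y(s)=\big(\cosh\sqrt s-e^{-s}\sqrt s\sinh\sqrt s\big)w'(1,s)-(1-e^{-s})\frac{\sinh\sqrt s}{\sqrt s}.
$$

For large $k$, the map $s\mapsto2\pi ik+\frac12\log s+\log\tanh\sqrt s$ is a contraction of the closed unit disc around $2\pi ik+\frac12\log(2\pi ik)$. Its fixed point $s_k$ satisfies $e^{s_k}=\sqrt{s_k}\tanh\sqrt{s_k}$, and $\operatorname{Re}s_k\to\infty$.

At $s_k$, the first term of $y$ vanishes, while the second grows faster than any power of $|s_k|$. This is a contradiction. So no $\alpha\in\mathbb R$ is achievable, and Theorem 1 fails without Assumption 1(ii).

The same $s_k$ are open-loop eigenvalues of the preceding example if its last BC is replaced by $x(1)=u+w'(1)$. That plant satisfies Assumption 1 and admits any rate by Corollary 1.

## VIII. Concluding Remarks

Under Assumption 1, the achievable decay rate of (1) is limited only by uncontrollable and unobservable modes, and such modes are exceptional in the sense of Theorems 4 and 5. If both $G_2^2$ and $H_3^2$ are nonzero, a pointwise test is not sufficient, and a quantitative criterion remains to be found. As in [1], the controller cancels boundary terms exactly, and robustness to input delays has not been addressed. Finite-dimensional approximations of the compensator are a further topic of interest.

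## Appendix

**Parabolic estimates.** Let $|\arg s|\le3\pi/4$ with $|s|$ large, which covers $\Omega_R$ for large $R$. For $w\in W^{2,2}$, put

$$
\tilde f=sw-\Theta w''-\Phi w'-Fw,\qquad a=w'(0)-Q_0w(0),\qquad\beta=|w(1)|,\tag{A1}
$$

and $\rho=r^{-3/2}\|\tilde f\|+r^{-1}|a|+\beta$. Then

$$
r^{1/2}\|w\|+r^{-1/2}\|w'\|+\|w\|_\infty+r^{-1}\|w'\|_\infty\le C\rho,\tag{A2}
$$

$$
|w(0)|\le C\big(r^{-3/2}\|\tilde f\|+r^{-1}|a|+r^{-1}\beta\big),\qquad
|w'(1)|\le C\big(r^{-1/2}\|\tilde f\|+r^{-1}|a|+r\beta\big).\tag{A3}
$$

To prove (A2), first let $\beta=0$ and set $m^2=r^2\|w\|^2+\|w'\|^2$, so that $\|w\|_\infty^2\le m^2/r$. Test the equation with $\Theta^{-1}w$ and use $|sp+q|\ge c(|s|p+q)$ for $p,q\ge0$. This gives

$$
m^2\le C\big(r^{-1}\|\tilde f\|m+r^{-1/2}|a|m+r^{-1}m^2\big),
$$

and hence $m\le Cr^{1/2}\rho$. For $\beta\ne0$, the same bound follows by subtracting $e^{-r(1-z)}w(1)$. The equation then gives $\|w''\|\le Cr^{3/2}\rho$. Applying $\|v\|_\infty\le C(r^{1/2}\|v\|+r^{-1/2}\|v'\|)$ to $w$ and $w'$ proves (A2).

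For (A3), apply (A2) to $(1-z)w$ and to $zw$. The commutator terms in the source are $O(r^{1/2}\rho)$, and those in the BC at $z=0$ are $O(\rho)$. Hence, the quantity $\rho$ of these two functions is at most

$$
C\big(r^{-3/2}\|\tilde f\|+r^{-1}|a|+r^{-1}\rho\big)\qquad\text{and}\qquad C\big(r^{-3/2}\|\tilde f\|+\beta+r^{-1}\rho\big),
$$

respectively. Evaluating $(1-z)w$ at $z=0$ and $(zw)'$ at $z=1$ gives (A3).

**Property (b) in Lemma 2.** By (a), it suffices to consider $[0,T_0]$. Put $(f,g)=\tilde{\mathcal L}\xi_0$, whose norm is at most $C\|\xi_0\|_Y$. The transform of $\xi-\xi_0$, $t\ge0$, is $\tilde\xi/s$ with $\tilde\xi=T(s)^{-1}(f,g,0)$.

Take $s=\sigma+i\omega$ with a fixed large $\sigma$, so that $E=1$. Let $x^0$ solve $sx^0=\Lambda (x^0)'+g$ with zero inflow. The explicit solution and Plancherel's theorem give

$$
\sup_z\int|x^0(z,s)|^2d\omega\le C\|g\|^2 .
$$

The data of $\tilde\xi-\operatorname{col}(0,x^0)$ consist of $f$ and of local terms, integrals and boundary values of $x^0$. By Fubini's theorem and $r^{-3/2}\in L_2(d\omega)$, their size $\Delta$ is in $L_2(d\omega)$, with norm at most $C\|\xi_0\|_Y$.

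Now (6) gives $\|\tilde w/s\|\le Cr^{-3/2}\Delta\in L_1(d\omega)$. Hence $w$ is continuous in $L_2$, with the required bound. Moreover, (6) shows that

$$
|s|^{-1}\big(\|\tilde w\|_\infty+|\tilde w'(1)|+\|\tilde x\|+|\tilde x(0)|+|\tilde x(1)|\big)\in L_2(d\omega).
$$

Therefore, $x-x_0$ solves decoupled transport equations with zero IC, whose sources and inflow values are square integrable on $(0,T_0)$ with norms at most $C\|\xi_0\|_Y$. The method of characteristics gives continuity in $L_2$ and the bound for $x$.

**Property (c) in Lemma 2.** Let $\mathcal A$ be the restriction of $\tilde{\mathcal L}$ to $\ker\tilde{\mathcal B}$. Its domain is dense in $X$, because the BCs can be met in thin boundary layers. Since $\mathcal A$ has a resolvent, $D(\mathcal A^6)$ is dense as well. For ICs in $D(\mathcal A^6)$, the resolvent expansion and the bound on $T^{-1}$ show that the solution is in $C^1([0,\infty);Y)$. It suffices to prove the estimate for these solutions.

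Put $D=\int_0^1(1-z)|w'|^2dz$ and $O=|x_-(0)|^2+|x_+(1)|^2$. The identity $\|w\|^2=|w(0)|^2+2\int_0^1(1-z)w^\top w'dz$ and the trace inequality on $(0,\frac12)$ give, for every $\epsilon>0$,

$$
\|w\|^2+|w(0)|^2\le\epsilon D+C_\epsilon\|\xi\|_*^2.\tag{A4}
$$

For $V_w=\int_0^1(1-z)w^\top\Theta^{-1}w\,dz$, integration by parts, the BCs and (A4) yield

$$
\begin{aligned}
\dot V_w&=-2D-2w(0)^\top w'(0)+|w(1)|^2-|w(0)|^2+2\textstyle\int_0^1(1-z)w^\top\Theta^{-1}(\dot w-\Theta w'')dz\\
&\le-D+C_1O+C\|\xi\|_*^2 .
\end{aligned}
$$

Let $V_x=\sum_i\int_0^1p_ix_i^2/|\lambda_i|\,dz$, where $p_i$ is affine, equals $1$ at the inflow boundary of $x_i$, and equals $p\ge1$ at its outflow boundary. Then

$$
\dot V_x\le(C_2-p)O+C_p\big(\|w\|^2+|w(0)|^2+\|x\|^2\big),
$$

with $C_2$ independent of $p$. Choose $p\ge C_1+C_2$ and use (A4) again. The sum $V_w+V_x$ is equivalent to $\|\xi\|_*^2$ and satisfies

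$$
\dot V_w+\dot V_x+D/2\le C(V_w+V_x).
$$

This proves (c) on $[0,T_0+1]$. With (A4), it also gives $\int_0^1\|\xi(t)\|^2dt\le C\|\xi_0\|_*^2$. Hence $\|\xi(t_1)\|\le C\|\xi_0\|_*$ for some $t_1\in[0,1]$. Applying (a) from $t_1$ on proves (c) for $t\ge T_0+1$.
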